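# A Square-root Law for Distributed Forgetting-factor Regret over Large Directed Switching Networks with Short Blind Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed forgetting-factor regret (DFFR) measures how well a network tracks a moving optimum at its latest iteration. This paper determines its optimal order over large directed switching networks whose agents broadcast short messages without knowing who hears them. The $n$ local losses are convex and smooth on $\mathbb R^d$ and change by at most $\delta$ per round near the feasible set. Information can cross the network in $\tau$ rounds. We design a randomized projection-free algorithm, and a version that uses one function value per round. On the unit ball and with one-bit messages, both have asymptotic expected DFFR of order at most $\sqrt{d\tau\delta}/(1-\rho)$ for every forgetting factor $\rho$, up to logarithms of $n$ and $1/\delta$. This order is optimal among all algorithms when the topology may react to the messages, $\tau>\log_2n$, $d\tau\delta\le1$ and $n$ is large. For $B$-bit messages and switching fixed in advance, with $2\le\tau\le1/\delta$ and $n$ large, we prove a lower bound of order $\sqrt{\tau\delta/B}/(1-\rho)$. In that setting every deterministic algorithm has a constant worst-case tracking error.

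## I. Introduction

Online optimization models decisions that must be taken while the objective keeps changing. Performance is usually measured by regret [2], and the change is often measured by the variation of the losses [3]. Small regret is compatible with a poor final decision. Liu, Zhao and Yin [4] therefore discounted past losses by a forgetting factor. For a single agent with smooth convex losses, online Frank–Wolfe has dynamic regret $O(\sqrt{T(1+V_T)})$, where $V_T$ is the total variation [5]. An accelerated method has asymptotic final-iteration error $O(\delta^{2/3})$ under drift $\delta$ per round [6].

In a multi-agent system the objective is an average of private losses, so tracking also depends on communication. Mo, Li, Zuo and Wang [1] studied the distributed forgetting-factor regret (DFFR) of a gradient-free and a projection-free algorithm over undirected connected networks. Their bounds contain quantities generated by the algorithms themselves, and require the forgetting factor to exceed a mixing parameter. They left directed and switching topologies for future work.

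Most methods for such topologies rely on information that conserves the average. Doubly stochastic weights give dynamic regret $O(\sqrt{T(1+V_T)}+D_T)$, where $D_T$ is the gradient variation and the constants grow polynomially in $n$ [7]. Push-sum methods use out-degrees [8], [9]. Optimal regret under compression has been studied on fixed undirected graphs [10].

A wireless agent, however, may not know who hears it. We call this *blind broadcast*. In this model anonymous deterministic agents cannot compute an average [11], while randomized agents can approximate one [12]. Kuhn and Oshman [13] showed that approximate counting is slow even in directed networks of diameter two. Their problem is solved once, and its unknown is the set of participants. In tracking, the agents know one another and can reuse everything they have computed.

To our knowledge, the optimal tracking accuracy under blind broadcast has not been determined. The contributions of this paper, all for smooth convex losses, are as follows.

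(1) We design a projection-free and a gradient-free algorithm for arbitrary directed switching with bounded flooding time. Unlike those of [1], their DFFR bounds depend only on the problem data and hold for every forgetting factor. The first algorithm also has expected dynamic regret $O(\log T\sqrt{\tau T(1+V_T)})$ with messages of $O(d+\log n+\log\log T)$ bits. Compared with [7], it needs no weights and no knowledge of $V_T$, and the bound contains neither $D_T$ nor $n$. Our variation is measured on a neighborhood of the feasible set.

(2) We prove lower bounds for all algorithms. For one-bit messages and adaptive switching in large networks, they match the upper bounds on the unit ball in $d$, $\tau$, $\delta$ and $\rho$, up to logarithms (Corollary 2). The exponent $1/2$ of $\delta$ cannot be improved for any fixed message length, even if the switching is fixed in advance (Theorem 4). The single-agent exponent $2/3$ of [6] is therefore unattainable in these networks.

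(3) We prove that randomization is necessary. With $B$-bit messages, deterministic algorithms have constant worst-case error once $n$ is of order $B/(\tau\delta)$, although the agents have known identifiers (Theorem 5).

Section II states the problem and two lemmas. Sections III and IV analyze the algorithms. Section V proves the lower bounds, and Section VI concludes.

*Notation:* $[n]=\{1,\dots,n\}$, $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $\mathbf e_0,\dots,\mathbf e_{d-1}$ is the standard basis. For a family $u=(u_i)_{i\in[n]}$, put $\bar u=\frac1n\sum_iu_i$ and $\|u\|_n^2=\frac1n\sum_i\|u_i\|^2$. Entropy $H$ and mutual information $I$ are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $0^0=1$.

## II. Problem description and lemmas

There are $n\ge2$ agents. In round $t$, agent $i$ chooses $x_i^t\in X$ and receives feedback on its loss $f_i^t$. It then broadcasts one word of $B$ bits, and receives the multiset of words sent by its in-neighbors in a directed graph $\mathcal G_t$. Each agent knows $n$, $t$ and its own index, and may use private coins. It is not told its out-degree or any weights.

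The losses are fixed in advance. The switching is *oblivious* if the graphs are also fixed in advance. It is *adaptive* if $\mathcal G_t$ may depend on the words sent up to and including round $t$.

Let $f_t=\frac1n\sum_if_i^t$, and let $x_*^t$ minimize $f_t$ over $X$. Following [1], the DFFR with forgetting factor $\rho\in[0,1)$ is
$$R_T^F=\sum_{t=1}^T\rho^{T-t}\Gamma_t,\qquad \Gamma_t=\frac1n\sum_{i=1}^n\big[f_t(x_i^t)-f_t(x_*^t)\big].$$
The case $\rho=0$ is the final-iteration error.

**Assumption 1.** The set $X\subset\mathbb B$ is convex and compact. Each $f_i^t:\mathbb R^d\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and satisfies $\|\nabla f_i^t\|\le1$ on $\mathbb B$.

**Assumption 2.** For all $t$, the drift $\delta_t=\max_i\sup_{x\in2\mathbb B}|f_i^{t+1}(x)-f_i^t(x)|$ is at most $\delta>0$.

**Assumption 3.** The agents know an integer $\tau$, the *flooding time*, with the following property. For any $i\ne j$ and any $\tau$ consecutive rounds, there is a directed path from $i$ to $j$ whose edges occur in strictly increasing rounds among them.

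*Remark 1.* The unit constants in Assumption 1 are a choice of units. Assumption 3 holds on a fixed connected undirected graph with $\tau$ equal to the diameter, and on any sequence of strongly connected graphs with $\tau=n-1$. Since $0\le\Gamma_t\le2$,
$$\limsup_{T\to\infty}\mathbb E R_T^F\le\frac1{1-\rho}\limsup_{t\to\infty}\mathbb E\Gamma_t.\tag{1}$$

Under Assumption 3, a designated agent can *flood* one word in $\tau$ rounds. It repeats the word, and every other agent sends the bitwise OR of what it has heard during these rounds, starting from zero. Every agent ends with the word, even under adaptive switching.

**Lemma 1.** *Let $f$ and $g$ be losses as in Assumption 1, and let $x,y\in\mathbb B$. Then*
$$\|\nabla f(y)-\nabla f(x)\|^2\le2\big[f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big],\tag{2}$$
$$\|\nabla f(x)-\nabla g(x)\|^2\le3\sup_{2\mathbb B}|f-g|.\tag{3}$$

*Proof.* Inequality (2) is [14, Theorem 2.1.5]. For (3), let $h=f-g$ and $w=\nabla h(x)$, so that $x\pm w/2\in2\mathbb B$. At these two points, the first-order Taylor remainders of $f$ and $g$ about $x$ lie in $[0,\|w\|^2/8]$. Hence $h(x+w/2)-h(x-w/2)\ge\frac34\|w\|^2$, which gives (3). ∎

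The next lemma is a version of the random rounding of [15].

**Lemma 2.** *For every integer $J\ge1$ there is a random quantizer $Q$, encoded by $4d+\lceil\log_2(J+1)\rceil$ bits, such that for all $u\in\mathbb B$,*
$$\mathbb EQ(u)=u,\qquad\|Q(u)\|\le2,\qquad\mathbb E\|Q(u)\|^2\le2\|u\|^2+4^{-J-1}.$$

*Proof.* Let $s$ be the smallest element of $\{1,\frac12,\dots,2^{-J}\}$ with $s\ge\|u\|$. Round each coordinate of $\sqrt d\,u/s$ to an adjacent integer without bias. Call the result $z$, and put $Q(u)=sz/\sqrt d$. Then $\|Q(u)-u\|\le s$, and the variance is at most $s^2/4\le\|u\|^2+4^{-J-1}$. Also $\|z\|_1\le2d$. Writing each coordinate as a sign, a unary magnitude and a stop bit takes at most $4d$ bits. The remaining bits encode $s$. ∎

## III. DFFR of the Distributed Polling Projection-free Algorithm

The network cannot form a balanced average, but it can poll a uniformly random agent. Polling raw gradients is too noisy. Each agent therefore filters its gradients with the forgetting factors $1-\theta_j$, where $\theta_j=2^{-j}$ and $0\le j\le J$, and a polled agent reports the residual of one filter. Fast filters have small residuals, and the residuals of slow filters are averaged over many polls. Estimating differences on several scales is an idea from nested variance reduction [16] and from streaming algorithms [17].

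Put
$$L=4d+\lceil\log_2(n(J+1))\rceil,\qquad m=1+2(J+1)\tau\lceil L/B\rceil,\qquad\kappa=4000J.$$
Time is divided into epochs of $m$ rounds, and epoch $k$ starts in round $t_k=(k-1)m+1$. An epoch has room for one observation and $2(J+1)$ floods of $L$ bits. Constants are not optimized.

---

**Algorithm 1:** Distributed Polling Projection-free Algorithm

**Input:** an integer $J\ge1$ and the set $Y=X$.

**Initialize:** a common $y_1\in Y$, and $p_{i,0}^j=z_0^j=0$ for all $i$ and $j$.

**For** $k=1,2,\dots$, every agent $i$ plays $y_k$ throughout epoch $k$ and does the following.

1. Observe $g_{i,k}=\nabla f_i^{t_k}(y_k)$.
2. Compute
$$u_{i,k}^j=\tfrac12\big(g_{i,k}-p_{i,k-1}^{j+1}\big)\quad(0\le j<J),\qquad u_{i,k}^J=g_{i,k},$$
$$p_{i,k}^j=(1-\theta_j)p_{i,k-1}^j+\theta_jg_{i,k}\quad(0\le j\le J).$$
3. For $j=0,\dots,J$: agent 1 floods a fresh uniform index $i'\in[n]$, agent $i'$ floods $\tilde u_k^j=Q(u_{i',k}^j)$, and all agents set
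$$z_k^j=(1-\theta_j)z_{k-1}^j+\theta_j\tilde u_k^j.$$
4. With a common rule for ties, compute
$$\hat g_k=\sum_{j=0}^Jz_k^j,\qquad v_k\in\arg\min_{v\in Y}\langle\hat g_k,v\rangle,$$
$$\alpha_k=\langle\hat g_k,y_k-v_k\rangle/\kappa,\qquad y_{k+1}=y_k+\alpha_k(v_k-y_k).$$

---

All vectors $u_{i,k}^j$ lie in $\mathbb B$. Hence $\|\hat g_k\|\le2(J+1)$ and $\alpha_k\in[0,1]$, so the decisions are feasible. Each agent stores $O(dJ)$ numbers.

**Theorem 1.** *Suppose Assumptions 1–3 hold, with adaptive switching allowed. For every $J\ge1$ and $\rho\in[0,1)$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\mathbb ER_T^F\le\frac{C}{1-\rho}\Big(J\sqrt{\tau\lceil L/B\rceil\,\delta}+2^{-J/2}\Big).$$

*Proof.* For use in Section IV, we allow any compact convex $Y\subset X$, any epoch length $m$, and any vectors $g_{i,k}\in\mathbb B$, determined before the polls of epoch $k$, such that
$$\|g_{i,k}-\nabla f_i^{t_k}(y_k)\|\le\zeta.\tag{4}$$
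Write $F_k=f_{t_k}$, and let $\omega_k$ be the sum of $\delta_t$ over epoch $k$. Define
$$\Delta_k=F_k(y_k)-\min_YF_k,\qquad G_k=\max_{v\in Y}\langle\nabla F_k(y_k),y_k-v\rangle\ge\Delta_k,$$
$$\varepsilon_k=\|\hat g_k-\nabla F_k(y_k)\|,\qquad P_k=\frac18\Big(\frac{G_k^2}\kappa+\kappa\alpha_k^2\Big),\qquad\xi_k=2\omega_k+\frac{5\varepsilon_k^2}\kappa.$$
For $k\le0$, all these quantities and the vectors $g_{i,k}$ and $u_{i,k}^j$ are zero, except that $\omega_0=1$ and $\xi_0=2$.

*Step 1: descent.* The set $Y$ has diameter at most $2$. By smoothness and $\kappa\ge8$,
$$F_k(y_{k+1})-F_k(y_k)\le-\kappa\alpha_k^2+2\alpha_k\varepsilon_k+2\alpha_k^2\le-\frac{\kappa\alpha_k^2}2+\frac{4\varepsilon_k^2}\kappa.$$
Also $G_k\le\kappa\alpha_k+2\varepsilon_k$, so $P_k\le\kappa\alpha_k^2/2+\varepsilon_k^2/\kappa$. Therefore
$$F_k(y_{k+1})-F_k(y_k)\le-P_k+5\varepsilon_k^2/\kappa.\tag{5}$$
Taking the drift into account, we get for all $k\ge0$
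$$\Delta_{k+1}\le\Delta_k-P_k+\xi_k,\qquad P_k\ge\Delta_k^2/(8\kappa).\tag{6}$$

*Step 2: squared gradient increments grow linearly in the lag.* Let $1\le s<k$. Summing (5) and paying for the drift twice gives
$$F_s(y_k)-F_s(y_s)\le\sum_{a=s}^{k-1}\xi_a.$$
Moreover, $y_k=(1-\beta)y_s+\beta v$ for some $v\in Y$ and $0\le\beta\le\sum_{a=s}^{k-1}\alpha_a$. Thus
$$\langle\nabla F_s(y_s),y_s-y_k\rangle\le\sum_{a=s}^{k-1}G_s\alpha_a\le4\sum_{a=s}^{k-1}(P_s+P_a).$$
Apply (2) to $f_i^{t_s}$ at $y_s$ and $y_k$, and average over $i$. The average of the right-hand sides involves only $F_s$, so the last two displays bound it. Apply (3) to $f_i^{t_k}$ and $f_i^{t_s}$ at $y_k$, and use (4). This yields
$$\begin{aligned}\|g_k-g_s\|_n^2&\le3\Big[4\zeta^2+3\sum_{a=s}^{k-1}\omega_a+2\sum_{a=s}^{k-1}(\xi_a+4P_s+4P_a)\Big]\\&\le12\zeta^2+12\sum_{a=s}^{k-1}(\xi_a+2P_s+2P_a).\end{aligned}\tag{7}$$
The final bound also holds for $s\le0<k$, because the sum then contains $\xi_0$.

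*Step 3: estimation error.* Put $D_{i,k}^j=p_{i,k}^j-p_{i,k}^{j+1}$ for $j<J$, and $D_{i,k}^J=p_{i,k}^J$. Since $\theta_0=1$ and $\theta_j=2\theta_{j+1}$,
$$\sum_{j=0}^JD_{i,k}^j=g_{i,k},\qquad D_{i,k}^j=(1-\theta_j)D_{i,k-1}^j+\theta_ju_{i,k}^j.$$
Comparison with the recursion for $z_k^j$ gives
$$\hat g_k-\bar g_k=\sum_{j=0}^J\sum_{l=0}^{k-1}\theta_j(1-\theta_j)^l\big(\tilde u_{k-l}^j-\bar u_{k-l}^j\big).$$
Each summand has mean zero given all earlier polls, so the summands are orthogonal. By Lemma 2,
$$\mathbb E\|\hat g_k-\bar g_k\|^2\le\sum_{j=0}^J\sum_{l\ge0}\theta_j^2(1-\theta_j)^{2l}\big(2\,\mathbb E\|u_{k-l}^j\|_n^2+4^{-J-1}\big).\tag{8}$$
For $j<J$, expanding $p_{i,k-1}^{j+1}$ and applying Jensen's inequality gives
$$\|u_k^j\|_n^2\le\frac14\sum_{l\ge1}\theta_{j+1}(1-\theta_{j+1})^{l-1}\|g_k-g_{k-l}\|_n^2.\tag{9}$$

Fix an integer $W\ge1$. For a bounded nonnegative random sequence $w$, define
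$$\operatorname{Av}(w)=\limsup_{K\to\infty}\frac1W\sum_{k=K+1}^{K+W}\mathbb Ew_k.$$
This functional is monotone and does not increase under delays. It is sublinear, also for summable nonnegative combinations of uniformly bounded sequences. All sequences above are bounded.

Put $Z=\operatorname{Av}(\xi)+4\operatorname{Av}(P)$. By (7), $\operatorname{Av}(\|g_\cdot-g_{\cdot-l}\|_n^2)\le12\zeta^2+12lZ$. The weights in (9) have mean lag $2/\theta_j$, so
$$\operatorname{Av}(\|u^j\|_n^2)\le3\zeta^2+6Z/\theta_j\qquad(j<J).$$
The weights in (8) sum over $l$ to at most $\theta_j$, and $\|u_k^J\|_n\le1$. Hence
$$\operatorname{Av}(\|\hat g-\bar g\|^2)\le12\zeta^2+12JZ+3\cdot2^{-J}.$$
Let $\eta^2=\zeta^2+2^{-J}$. Then (4) gives $\operatorname{Av}(\varepsilon^2)\le26\eta^2+24JZ$. By the choice of $\kappa$,
$$\operatorname{Av}(\xi)\le2\operatorname{Av}(\omega)+130\eta^2/\kappa+0.03\big(\operatorname{Av}(\xi)+4\operatorname{Av}(P)\big).\tag{10}$$

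*Step 4: closing the loop.* Since $\Delta_k^2/(8\kappa)\ge\Delta_k/W-2\kappa/W^2$, inequality (6) gives
$$\Delta_{k+1}\le(1-1/W)\Delta_k+\xi_k+2\kappa/W^2.$$
Unroll this recursion in blocks of $W$ terms. The weights decrease by a factor of at least $e$ from block to block. Therefore
$$\Delta_\infty:=\limsup_k\mathbb E\Delta_k\le2W\operatorname{Av}(\xi)+2\kappa/W.$$
Summing (6) over $W$ consecutive epochs gives
$$\operatorname{Av}(P)\le\Delta_\infty/W+\operatorname{Av}(\xi)\le3\operatorname{Av}(\xi)+2\kappa/W^2.$$
Substitute this into (10). The coefficient of $\operatorname{Av}(\xi)$ on the right is $0.39$, and $\operatorname{Av}(\omega)\le m\delta$. Thus
$$\operatorname{Av}(\xi)\le4m\delta+260\eta^2/\kappa+\kappa/W^2.$$
With $\chi^2=\kappa m\delta+\eta^2$, we obtain $\Delta_\infty\le520W\chi^2/\kappa+4\kappa/W$. If $\chi\le\kappa$, take $W=\lceil\kappa/\chi\rceil$. Otherwise use $\Delta_\infty\le2$. In both cases
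$$\Delta_\infty\le C\big(\sqrt{Jm\delta}+\zeta+2^{-J/2}\big).\tag{11}$$

For Algorithm 1 we have $Y=X$ and $\zeta=0$. In epoch $k$, $\Gamma_t\le\min\{2,\Delta_k+2m\delta\}\le\Delta_k+2\sqrt{m\delta}$. The theorem follows from (1) and (11). ∎

*Remark 2.* The choice $J=\lceil\log_2(1/\delta)\rceil$, for $\delta<1$, makes the second term of the bound no larger than the first. All agents play the same point, so the bound holds for each of them. Agent 1 serves only as a source of coins. With a shared random seed the indices need not be flooded, and $n$ disappears from the bound.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold. Let $T\ge2$, $V_T=\sum_{t<T}\delta_t$ and $J=\lceil\log_2T\rceil$. Then Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\Gamma_t\le C\log T\,\sqrt{\tau\lceil L/B\rceil\,T(1+V_T)}.$$

*Proof.* It suffices to prove the bound $C\sqrt{JmT(1+V_T)}$. This is trivial if $m(1+V_T)>T$, so assume the contrary. Freeze the losses after round $T$ and put $K=\lceil T/m\rceil$, so that $K+1\le3T/m$.

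The functional $\operatorname{Av}(w)=\frac1{K+1}\sum_{k=0}^K\mathbb Ew_k$ has all the properties used in Step 3, so it satisfies (10). Summing (6) gives $\operatorname{Av}(P)\le\operatorname{Av}(\xi)$. Hence
$$\operatorname{Av}(\Delta)^2\le8\kappa\operatorname{Av}(P)\le\frac{32\kappa(1+V_T)}{K+1}+\frac{2080}T.$$
The expected regret is at most $m(K+1)\operatorname{Av}(\Delta)+2mV_T$, and $mV_T\le\sqrt{mTV_T}$. ∎

## IV. DFFR of the Distributed Polling Gradient-free Algorithm

Now agent $i$ observes only the number $f_i^t(x_i^t)$ in round $t$. Every evaluation is thus a decision and is charged in the DFFR. As in [1], we shrink the feasible set to make room for perturbations.

**Assumption 4.** The agents know $\delta$ and a radius $r>\sqrt\delta$ such that $r\mathbb B\subset X$.

---

**Algorithm 2:** Distributed Polling Gradient-free Algorithm

**Input:** $h=\sqrt\delta$, $J=\lceil\log_2(1/\delta)\rceil$ and $Y=(1-h/r)X$.

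Run Algorithm 1 with $m=2d+2(J+1)\tau\lceil L/B\rceil$, and replace its step 1 as follows. For $l=0,\dots,d-1$, play $y_k$ in round $t=t_k+2l$ and $y_k+h\mathbf e_l$ in round $t+1$, and put
$$\tilde g_{i,k}[l]=\big(f_i^{t+1}(y_k+h\mathbf e_l)-f_i^t(y_k)\big)/h.$$
Then set $g_{i,k}=\tilde g_{i,k}/\max\{1,\|\tilde g_{i,k}\|\}$.

---

All decisions are feasible because $Y+h\mathbb B\subset X$. Linear minimization over $Y$ is a rescaled linear minimization over $X$, so Algorithm 2 is also projection-free.

**Theorem 2.** *Suppose Assumptions 1–4 hold, with adaptive switching allowed. For every $\rho\in[0,1)$, Algorithm 2 satisfies*
$$\limsup_{T\to\infty}\mathbb ER_T^F\le\frac C{1-\rho}\Big(J\sqrt{\big(d+\tau\lceil L/B\rceil\big)\delta}+\frac{\sqrt\delta}r\Big).$$

*Proof.* The claim is trivial if $d\delta\ge1$, so we may assume $\lceil\log_2d\rceil\le J$. Fix $i$ and $k$, and put $w_l=\nabla f_i^{t_k+2l}(y_k)$. Smoothness and (3) give
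$$|\tilde g_{i,k}[l]-w_l[l]|\le\frac\delta h+\frac h2=\frac32\sqrt\delta,\qquad\|w_l-w_{l'}\|^2\le6\delta|l-l'|.$$
The coordinates are measured at different times, and we compare them with $w_0$ by dyadic chaining. Let $l_p=2^p\lfloor l/2^p\rfloor$. Then
$$w_l[l]-w_0[l]=\sum_{p=0}^{J-1}\big(w_{l_p}-w_{l_{p+1}}\big)[l].$$
Fix $p$ and group the indices $l$ by the value of $l_p$. Within a group, $w_{l_p}-w_{l_{p+1}}$ is a single vector of squared norm at most $6\delta2^p$. It vanishes when $l_p=0$, and there are at most $d/2^p$ other groups. So the $p$th summand, as a vector indexed by $l$, has norm at most $\sqrt{6d\delta}$.

Rescaling $\tilde g_{i,k}$ into $\mathbb B$ does not increase its distance from $w_0\in\mathbb B$. Hence (4) holds with $\zeta=4J\sqrt{d\delta}$.

Shrinking $X$ raises the minimum by at most $h/r$, and a perturbation costs at most $h\le h/r$. Therefore $\Gamma_t\le\Delta_k+2\sqrt{m\delta}+2h/r$ in epoch $k$. Apply (11) and (1). ∎

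## V. Lower bounds on DFFR

In this section $X=\mathbb B$. An algorithm may observe each local loss in full, use shared coins and unlimited computation, and depend on $\rho$ and $\delta$.

All three lower bounds use one family of instances. Let $n\ge8$, let $N\le n/2$, $q$ and $\ell$ be positive integers, and let $\mu\in(0,1]$. Put
$$K=q\ell,\qquad A=\tfrac14\min\{1,K\delta\},\qquad\gamma=\frac1n\Big\lfloor\frac n{2N}\Big\rfloor\in\Big[\frac1{4N},\frac1{2N}\Big].$$
Among agents $3,\dots,n$, form $N$ disjoint groups of size $\gamma n$. Call the rest of these agents *passive*. There are at least $n/4$ of them. Links are present only in *active* rounds, namely the multiples of $q$.

Time is divided into episodes of $3K$ rounds. In each episode, group $j$ receives a unit vector $s_j$. In the $a$th round of the episode, its members have the loss
$$f_i^t(x)=A\,\frac{\min\{a,K,3K-a\}}K\Big(\frac\mu2\|x\|^2-\langle s_j,x\rangle\Big).\tag{12}$$
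All other agents have the same loss with $s_j$ replaced by $0$. Assumption 1 holds, and the drift is at most $4A/K\le\delta$.

The rounds $K<a\le2K$ form the *plateau*. On it,
$$f_t(x)=A\Big(\frac\mu2\|x\|^2-\gamma\langle S,x\rangle\Big),\qquad S=\sum_{j=1}^Ns_j.$$
The first $2K$ rounds of an episode contain $2\ell$ active rounds. As $T\to\infty$ along the last rounds of the plateaus,
$$\sum_{\text{plateau rounds }t\le T}\rho^{T-t}\longrightarrow\frac{1-\rho^K}{(1-\rho)(1-\rho^{3K})}\ge\frac1{3(1-\rho)}.\tag{13}$$

**Lemma 3.** *Draw each episode independently of earlier episodes and of the coins, with $s_1,\dots,s_N$ independent and symmetric. Let $N\ge16/c_0$ and $\mu^2=16/(c_0N)$ for some $c_0>0$. Suppose that, for all fixed coins and earlier episodes, the plateau decisions of the passive agents are functions of a random variable $\Pi$ with*
$$\mathbb E\|S-\mathbb E[S|\Pi]\|^2\ge c_0N.$$
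*Then some fixed sequence of episodes gives*
$$\limsup_{T\to\infty}\mathbb ER_T^F\ge\frac{c\,c_0^{3/2}A}{(1-\rho)\sqrt N}.$$

*Proof.* Put $c_1=c_0/16$, and let $x$ be a plateau decision of a passive agent. Since $x$ is a function of $\Pi$,
$$\mathbb E\|\mu x-\gamma S\|^2\ge\gamma^2c_0N\ge c_1/N.$$
The minimizer $x_*$ is the projection of $\gamma S/\mu$ onto $\mathbb B$. Thus $\|\mu x_*-\gamma S\|=(\|\gamma S\|-\mu)_+\le\|\gamma S\|^2/(4\mu)$. Since $\mathbb E\|S\|^4\le3N^2$, we get $\mathbb E\|\mu x_*-\gamma S\|^2\le c_1/(16N)$. Consequently $\mu^2\mathbb E\|x-x_*\|^2\ge c_1/(4N)$.

By strong convexity, the agent has expected error at least $Ac_1/(8\mu N)=Ac_1^{3/2}/(8\sqrt N)$. At least a quarter of the agents are passive, so (13) proves the bound in expectation over the episodes. Since $R_T^F\le2/(1-\rho)$, the reverse Fatou lemma gives a fixed sequence. ∎

### A. Adaptive switching

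**Theorem 3.** *Let $B=1$, $\tau>\log_2n$, $d\tau\delta\le1$ and $n\ge C\ln^2n/(d\tau\delta)$. For every algorithm and every $\rho\in[0,1)$, there are losses and an adaptive switching rule satisfying Assumptions 1–3 such that*
$$\limsup_{T\to\infty}\mathbb ER_T^F\ge\frac{c\sqrt{d\tau\delta}}{(1-\rho)\ln n}.$$

*Proof.* Put $D=\lfloor\log_2n\rfloor+1$ and
$$q=\lfloor\tau/D\rfloor,\qquad\ell=\lceil1/(q\delta)\rceil,\qquad N=32+\lceil64\ell\ln(n+1)/d\rceil.$$
Then $A=1/4$ and $N=O(\ln^2n/(d\tau\delta))$. So $N\le n/2$ when the constant in the hypothesis is large. Draw the $s_j$ independently and uniformly from $\{\pm1/\sqrt d\}^d$.

In an active round, start from the graph in which each $i\ge2$ is heard by $\lfloor i/2\rfloor$ and agent 1 is heard by all others. Its diameter is at most $D$, so Assumption 3 holds. Its in-degrees are at most three. Let $U_\beta$ be the set of agents sending the bit $\beta$. Add edges so that each agent $i$ hears exactly $\min\{3,|U_\beta\setminus\{i\}|\}$ copies of $\beta$, for $\beta=0,1$.

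Let $\Lambda_\beta$ list the $\min\{4,|U_\beta|\}$ smallest members of $U_\beta$. Let $\Pi$ record both lists in the first $2\ell$ active rounds of the episode. Then $H(\Pi)\le16\ell\ln(n+1)$, and $\Pi$ determines what every agent hears in these rounds. With the coins and earlier episodes fixed, it therefore determines the plateau decisions of the passive agents.

Fix a possible value $\pi$ of $\Pi$. Run each agent on its own losses and on the receptions prescribed by $\pi$. Call the agent *consistent* if, in each recorded round:

- it sends $\beta$ whenever it is listed in $\Lambda_\beta$;
- if it is unlisted and sends $\beta$, then $\Lambda_\beta$ has four members, all with smaller indices than its own.

By induction on the rounds, $\Pi=\pi$ exactly when every agent is consistent. The consistency of an agent depends only on the vector of its own group, if it has one. So $\{\Pi=\pi\}$ is a product set, and $s_1,\dots,s_N$ remain independent given $\Pi$.

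Let $\sigma_{jl}$ be the sign of coordinate $l$ of $s_j$. Pinsker's inequality gives $\mathbb E(\mathbb E[\sigma_{jl}|\Pi])^2\le2I(\sigma_{jl};\Pi)$. The signs are independent, so $\sum_{j,l}I(\sigma_{jl};\Pi)\le H(\Pi)$. Hence
$$\mathbb E\|S-\mathbb E[S|\Pi]\|^2=N-\frac1d\sum_{j,l}\mathbb E\big(\mathbb E[\sigma_{jl}|\Pi]\big)^2\ge N-\frac{2H(\Pi)}d\ge\frac N2.$$
Apply Lemma 3 with $c_0=1/2$. ∎

Theorems 2 and 3 together give the main result.

**Corollary 2.** *Let $X=\mathbb B$, and let the parameters satisfy the hypotheses of Theorem 3. Let $\mathcal R$ be the infimum over algorithms of the supremum of $\limsup_T\mathbb ER_T^F$, over losses and adaptive switching rules satisfying Assumptions 1–3. For every $\rho\in[0,1)$,*
$$\frac c{\ln n}\cdot\frac{\sqrt{d\tau\delta}}{1-\rho}\ \le\ \mathcal R\ \le\ C\ln^{3/2}\!\Big(\frac n\delta\Big)\cdot\frac{\sqrt{d\tau\delta}}{1-\rho}.$$
*This holds whether the agents observe their entire losses, one gradient per round, or one function value per round.*

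*Proof.* The lower bound is Theorem 3. For the upper bound, take $J=\lceil\log_2(1/\delta)\rceil$, so that $L\le Cd\ln(n/\delta)$. Apply Theorem 1, or Theorem 2 with $r=1$. ∎

*Remark 3.* In this regime, giving up both gradients and projections costs at most logarithmic factors.

### B. Oblivious switching

We now allow words of any length $B$, and let receivers learn who sent each word. Let $\tau\ge2$ and $q=\lfloor\tau/2\rfloor$. In each episode, group $j$ receives one of the six pairs
$$(a_j,b_j)\in\big\{(+,+),\ (+,*),\ (-,*),\ (-,-),\ (*,-),\ (*,+)\big\}.\tag{14}$$
Let $\sigma_j\in\{\pm1\}$ be the sign that appears in the pair, and put $s_j=\sigma_j\mathbf e_0$. We identify $S$ with $\sum_j\sigma_j$.

In active rounds, agents 1 and 2 are heard by all others, and the passive agents are heard by both of them. Group $j$ is heard by agent 1 if $a_j\ne*$, and by agent 2 if $b_j\ne*$. There are no other edges. The diameter is at most two, so Assumption 3 holds. For $\tau=2$ the graph is strongly connected in every round.

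Fix the coins and earlier episodes. Let $\Pi$ consist of the words of agents 1 and 2 in the first $2\ell$ active rounds of the episode. It has $4\ell B$ bits and determines the plateau decisions of the passive agents. Each word of agent 1 is a function of $a=(a_j)$ and the earlier words in $\Pi$, because these determine everything agent 1 has heard. The same holds for agent 2 and $b=(b_j)$. Thus each event $\{\Pi=\pi\}$ is a *rectangle*: it is defined by a condition on $a$ and a condition on $b$.

Hiding duplicates behind two receivers follows [13]. The pairs (14) form the cycle promise of Chen, Yu, Zhao and Gibbons [18]. We need a lower bound of Gap-Hamming type under this promise. The halving argument in its proof is adapted from Sawettamalya and Yu [19], who also prove gap-majority lemmas in [20]. The passage from discrepancy to information is in the spirit of [21].

**Lemma 4.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be a power of two, and let the pairs $(a_j,b_j)$ be independent and uniform on (14). If $\Pi$ is a function of $(a,b)$ whose level sets are rectangles, and $H(\Pi)\le N/3200$, then*
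$$\mathbb E\operatorname{Var}(S|\Pi)\ge\frac N{16N_0}.$$

*Proof.* Call a finitely valued random variable $M$ *rectangular* if $\Pr(M=m|a,b)=\varphi_m(a)\psi_m(b)$ for nonnegative functions $\varphi_m$ and $\psi_m$. Put
$$\mathcal I(M)=I(M;a|b)+I(M;b|a),\qquad\mathcal V(M)=\mathbb E\operatorname{Var}(S|M).$$

*Step 1: $I(M;a,b)\le12\,\mathcal I(M)$.* For a law $\nu$ of $(a,b)$, let $\mathsf D(\nu)$, $\mathsf D(\nu_a)$ and $\mathsf D(\nu_b)$ be the relative entropies of $\nu$ and its marginals from the prior and its marginals. We claim that
$$\mathsf D(\nu_a)+\mathsf D(\nu_b)\le\big(2-\tfrac1{12}\big)\mathsf D(\nu).\tag{15}$$
For $N=1$, let $\nu_1,\dots,\nu_6$ be the masses in the cyclic order (14), with $\nu_7=\nu_1$. Fixing $a$ or fixing $b$ leaves two adjacent pairs, and each adjacent couple arises once. By the chain rule and Pinsker's inequality,
$$2\mathsf D(\nu)-\mathsf D(\nu_a)-\mathsf D(\nu_b)\ge\frac12\sum_{i=1}^6(\nu_i-\nu_{i+1})^2\ge\frac12\sum_{i=1}^6\Big(\nu_i-\frac16\Big)^2\ge\frac{\mathsf D(\nu)}{12}.$$
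The second inequality holds because the Laplacian of the six-cycle has spectral gap $1$. The third bounds relative entropy by the chi-square divergence.

For general $N$, expand $\mathsf D(\nu_a)$ and $\mathsf D(\nu_b)$ by the chain rule. By convexity, their $j$th terms can only increase if we condition on both $a_{<j}$ and $b_{<j}$. The case $N=1$ then gives (15). Average (15) over the posterior laws given $M$, and use $\mathcal I(M)=2I(M;a,b)-I(M;a)-I(M;b)$.

*Step 2: for large $N$, a rectangular $M$ with $\mathcal V(M)\le1/4$ has $\mathcal I(M)\ge N/400$.* Let $\chi=\prod_j\sigma_j$, which is a function of $S$. The values of $S$ are spaced by $2$. By Chebyshev's inequality, $M$ predicts $S$, and hence $\chi$, with probability at least $3/4$. Therefore $\mathbb E|\mathbb E[\chi|M]|\ge1/2$.

The matrix of signs of the pairs (14), indexed by $+,-,*$, is
$$\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.$$
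Its eigenvalues are $0$ and $\pm\sqrt3$. Taking tensor powers gives, for all functions $\varphi$ and $\psi$,
$$|\mathbb E[\chi\,\varphi(a)\psi(b)]|\le(\sqrt3/2)^N\|\varphi\|_2\|\psi\|_2\le e^{-N/7}\|\varphi\|_2\|\psi\|_2,\tag{16}$$
where the norms are taken under the uniform marginals.

A posterior law $\nu$ has a density $\varphi(a)\psi(b)$ with respect to the prior. Put $k=N/8$. For $p\in\mathbb Z$, let
$$\varphi_p=\varphi\,\mathbf 1\{e^p\le\varphi<e^{p+1}\},\qquad\psi_p=\psi\,\mathbf 1\{\psi\le e^{k-p}\}.$$
Then $0\le\sum_p\varphi_p\psi_p\le\varphi\psi$, with equality on the right wherever $\varphi\psi\le e^k$. Also
$$\sum_pe^{-2p}\|\varphi_p\|_2^2\le e^2,\qquad\sum_pe^{2p}\|\psi_p\|_2^2\le\frac{e^{2k}}{1-e^{-2}}.$$
By Markov's inequality and $x\ln(1/x)\le1$, we have $\nu(\varphi\psi>e^k)\le(\mathsf D(\nu)+1)/k$. Now (16) and the Cauchy–Schwarz inequality give
$$|\mathbb E_\nu\chi|\le3e^{k-N/7}+\frac{\mathsf D(\nu)+1}k.$$
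Averaging over $M$ and using Step 1, we obtain
$$\frac12\le3e^{-N/56}+\frac{8(12\,\mathcal I(M)+1)}N.$$
For large $N$ this implies $\mathcal I(M)\ge N/400$.

*Step 3: halving.* Fix a large power of two $N_0$, and put $\lambda=N_0/100$. Let $\Phi(N)$ be the infimum of $\mathcal I(M)+\lambda\mathcal V(M)$ over rectangular $M$ for $N$ pairs. Step 2 gives $\Phi(N_0)\ge N_0/400$.

Let $M$ be rectangular for $2N$ pairs. Split $a=(a',a'')$, $b=(b',b'')$ and $S=S'+S''$ into halves, and put $Z=(M,a',b'')$. Given $Z$, the joint law of $b'$ and $a''$ factorizes. So $S'$ and $S''$ are independent given $Z$, and
$$\mathcal V(M)\ge\mathbb E\operatorname{Var}(S'|Z)+\mathbb E\operatorname{Var}(S''|Z).$$
Let $\hat S'$ and $\hat S''$ be $\mathbb E[S'|Z]$ and $\mathbb E[S''|Z]$, rounded to the nearest multiples of $1/N$. Each takes at most $2N^2+1$ values. Define
$$M'=(M,b'',\hat S'),\qquad M''=(M,a',\hat S'').$$
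The probability of $M'=(m,b'',s)$ given $(a',b')$ is
$$\Big[\mathbf 1\{\hat S'(m,a',b'')=s\}\sum_{a''}\Pr(a'',b'')\,\varphi_m(a',a'')\Big]\,\psi_m(b',b'').$$
So $M'$ is rectangular for the first half. Likewise, $M''$ is rectangular for the second half. Using $\hat S'$ and $\hat S''$ as estimators gives
$$\mathcal V(M')+\mathcal V(M'')\le\mathcal V(M)+\frac1{2N^2}.$$

The two halves are independent under the prior. Hence
$$\mathcal I(M')\le I(M;a'|b)+I(M;b'|a',b'')+2\ln(2N^2+1),$$
$$\mathcal I(M'')\le I(M;a''|a',b'')+I(M;b''|a)+2\ln(2N^2+1).$$
Since $b'$ and $a''$ are independent given $(a',b'')$,
$$I(M;b'|a',b'')\le I(M;b'|a,b''),\qquad I(M;a''|a',b'')\le I(M;a''|a',b).$$
The chain rule now gives $\mathcal I(M')+\mathcal I(M'')\le\mathcal I(M)+4\ln(2N^2+1)$. For $N\ge N_0$, it follows that
$$\frac{\Phi(2N)}{2N}\ge\frac{\Phi(N)}N-\frac{2\ln(2N^2+1)+1}N.$$
Choose $N_0$ so large that the last terms, summed over $N=N_0,2N_0,4N_0,\dots$, total at most $1/800$. Then $\Phi(N)\ge N/800$ for all these $N$.

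Finally, $\Pi$ is rectangular and $\mathcal I(\Pi)\le2H(\Pi)\le N/1600$. Therefore $\mathcal V(\Pi)\ge N/(1600\lambda)=N/(16N_0)$. ∎

**Theorem 4.** *Let $d,B\ge1$, $2\le\tau\le1/\delta$ and $n\ge CB$. For every algorithm and every $\rho\in[0,1)$, there are losses and an oblivious graph sequence satisfying Assumptions 1–3 such that*
$$\limsup_{T\to\infty}\mathbb ER_T^F\ge\frac c{1-\rho}\min\Big\{\sqrt{\frac{\tau\delta}B},\ \frac{\sqrt n\,\tau\delta}B\Big\}.$$

*Proof.* Put $C_1=\max\{256N_0,12800\}$ and assume $n\ge4C_1B$. Take
$$\ell=\min\big\{\lceil1/(q\delta)\rceil,\ \lfloor n/(4C_1B)\rfloor\big\},$$
and let $N$ be the power of two in $[C_1\ell B,2C_1\ell B)$. Then $N\le n/2$ and $H(\Pi)\le4\ell B\le N/3200$.

Draw the pairs (14) independently and uniformly in each episode. By Lemma 4, Lemma 3 applies with $c_0=1/(16N_0)$. Since $q\ell\delta\le2$, we have $A\ge q\ell\delta/8$, and so $A/\sqrt N\ge c\,q\delta\sqrt{\ell/B}$. Substitute the value of $\ell$ and use $q\ge\tau/3$. ∎

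*Remark 4.* Suppose $d$ is fixed, $B$ is polylogarithmic in $n/\delta$, and $n\ge CB/(\tau\delta)$. Then Theorems 1, 2 and 4 agree up to logarithms.

### C. Deterministic algorithms

The next proof uses the polynomial bound on the Sperner capacity of the cyclic triangle [22]. That bound was applied to exact computation under the cycle promise in [23].

**Theorem 5.** *Let $d,B\ge1$, $\tau\ge2$ and $n\ge CB$. For every deterministic algorithm and every $\rho\in[0,1)$, there are losses and an oblivious graph sequence satisfying Assumptions 1–3 such that*
$$\limsup_{T\to\infty}R_T^F\ge\frac c{1-\rho}\min\Big\{1,\frac{n\tau\delta}B\Big\}.$$

*Proof.* Use the graphs of Section V-B with $N=\lfloor n/2\rfloor$, $\ell=\lfloor N/(20B)\rfloor$ and $\mu=1$. Then $\Pi$ has at most $N/5$ bits, and $A\ge c\min\{1,n\tau\delta/B\}$. Fix the earlier episodes.

Label the symbols by elements of $\mathbb F_3$. In $a$, write $0,1,2$ for $+,-,*$. In $b$, write $0,1,2$ for $+,*,-$. The pairs (14) become exactly those with $b_j-a_j\in\{0,1\}$. In particular, $(w,w)$ is an admissible input for every $w\in\mathbb F_3^N$.

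Classify the vectors $w$ by $\Pi(w,w)$ and by their numbers of zeros, ones and twos. Some class has at least $3^N2^{-N/5}/(N+1)^2$ members. A Hamming ball of radius $N/20$ in $\mathbb F_3^N$ has at most $2^{0.34N}$ points. Since $\log_23-0.2-0.34>1$, for large $N$ a greedy choice finds more than $2^N$ members of the class at pairwise distances above $N/20$.

To each chosen $w$, attach the multilinear polynomial $\prod_j(z_j-w_j-2)$ over $\mathbb F_3$. It is nonzero at $z$ exactly when $z-w\in\{0,1\}^N$, and in particular at $z=w$. If each polynomial vanished at all other chosen points, the polynomials would be linearly independent. This is impossible in a space of dimension $2^N$. Hence two distinct chosen vectors satisfy $w'-w\in\{0,1\}^N$.

The input $(w,w')$ is admissible. By the rectangle property, it gives the same $\Pi$ as $(w,w)$. The vectors $w$ and $w'$ have the same symbol counts, so the pairs $(0,1)$, $(1,2)$ and $(2,0)$ occur equally often in $(w,w')$, each more than $N/60$ times. Passing from $(w,w)$ to $(w,w')$ changes $\sigma_j$ only at the pairs $(2,0)$, and there from $-1$ to $+1$. So the two values of $S$ differ by at least $N/30$, and the plateau minimizers $\gamma S\mathbf e_0$ are at least $1/120$ apart.

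A passive agent makes the same plateau decisions on both inputs. In each plateau round, its two errors therefore sum to at least $A/(4\cdot120^2)$. For one of the two inputs, the $\rho$-weighted mean of $\Gamma_t$ over the plateau is at least $cA$. Choose such an input in every episode. The algorithm is deterministic, so the whole sequence can be fixed in advance. Now apply (13). ∎

*Remark 5.* Take $d=B=1$, $\tau=2$ and $\delta=1/n$. As $n\to\infty$, every deterministic algorithm has worst-case asymptotic final-iteration error at least $c$. Algorithm 2 has asymptotic expected error $O(n^{-1/2}\log^{3/2}n)$.

## VI. Conclusions

For smooth convex losses on the unit ball, the minimax DFFR of a large, adaptively switching directed network with one-bit blind broadcasts is $\sqrt{d\tau\delta}/(1-\rho)$ up to logarithms, in the range of Corollary 2. It is attained by polling random agents through a bank of forgetting filters, without gradients or projections. The square root of the drift is also necessary under oblivious switching with any fixed message length. Deterministic algorithms cannot track in sufficiently large networks.

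The lower bounds do not cover networks whose agents are given their out-degrees or doubly stochastic weights. The optimal dependence on $d$ and $B$ for long messages or oblivious switching remains open, as do the exact logarithmic factors.
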